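# Corrupted Examples Are Hard Only When They Can Pass for a Random Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Which restrictions on a set of mislabeled examples make learning possible? We answer this for corruptions inserted independently of the clean data, and for every restriction that is preserved when points are deleted. The difficulty is governed by the probability that a random sample would itself satisfy the restriction. We prove upper and lower bounds in terms of this probability, on any sample space and with no limit on the number of corrupted examples. For smooth classification they give a necessary and sufficient condition for filtering out wrong labels. The main tool is a sharp inequality that converts a monotone test on the unobserved corrupted set into a test on the observed data.

## 1. Introduction

Every guarantee for learning from corrupted data restricts the corruption, usually by limiting its size. Bahri, Jiang and Gupta (2020) restrict its shape. They add an arbitrarily labeled set $C$ to $n$ clean examples in $\mathbb R^D$. They show that a $k$-nearest neighbor ($k$-NN) filter recovers the Bayes labels when the minimum pairwise distance $S_2(C)$ is sufficiently large compared with $n^{-1/D}$. They then ask how the difficulty of a particular configuration should be measured, and whether both upper and lower bounds can be proved.

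We answer these questions when $C$ is chosen without seeing the clean sample. A *noise condition* is any family of configurations closed under deleting points. Budgets, separation, local sparsity, forbidden patterns and confinement to an unknown region are all examples.

One obstruction is classical. If a random sample with the wrong label satisfies the condition, the adversary can insert it. The data are then exactly a clean sample from another distribution. We prove that this is essentially the only obstruction. The difficulty is that the adversary need not make $C$ look random. Only its union with the clean sample has to look random, and the clean sample hides the structure of $C$.

Our contributions are:

- **A transfer inequality** (Theorem 1). Evidence that $C$ contains no random sample of intensity $(\sqrt{\lambda'}-\sqrt\lambda)^2$ yields equally strong evidence, computed from the corrupted data, that the clean intensity is $\lambda$ rather than $\lambda'\ge\lambda$. The constant is optimal.
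- **Upper and lower bounds for every noise condition**, in testing, estimation and label filtering (Corollary 1, Theorems 2 and 3). One procedure adapts to countably many conditions, so the guarantees apply to particular configurations.
- **A characterization of learnability** (Theorem 4). Allow a sublinear number of exceptional points. Then wrong labels can be filtered if and only if random samples are far from satisfying the condition.
- **The minimax rate for $S_2(C)\ge s$** when $n^{-2}\le s^D\le n^{-1}$ (Theorem 5). Learning remains possible with nearly $n^2$ corrupted examples against $n$ clean ones.

The general procedures are information-theoretic, and we do not claim that they are efficient.

## 2. Related Work

### 2.1 Training with corrupted data

**Nearest neighbors:** Gao et al. (2016), Reeve and Kabán (2019) and Cannings et al. (2020) analyze $k$-NN under independent label flips. Drory et al. (2018) show that spatially concentrated noise is more harmful than diffuse noise. The closest work is Bahri et al. (2020). At margin $\Delta$, their guarantee needs $nS_2(C)^D\gtrsim\Delta^{-2}\log n$, so that clean examples dominate each vote.

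**Budgets:** Huber (1965) and Chen et al. (2016) develop testing and estimation under i.i.d. contamination. Our general lower bounds adapt their argument. Du et al. (2018) and Zhao and Wan (2024) obtain nonparametric rates under a budget. Bateni and Dalalyan (2020) and Canonne et al. (2023) study data-independent outliers, also under a budget. Blanc and Valiant (2024) treat general additive costs. These results do not cover arbitrary constraints on the joint arrangement of the outliers.

**Majority corruption:** When outliers form a majority, the usual remedies are a list of answers or a trusted sample (Charikar et al., 2017). We use neither.

### 2.2 Testing and comparison of channels

We pass from tests to estimators by the method of Le Cam and Birgé; see Birgé (2007) for Poisson processes. That theory reduces robust testing to a Hellinger distance between convex hulls. Theorem 1 bounds this distance for every noise condition.

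Its proof was suggested by the tensorization of the "less noisy" order on channels (Körner and Marton, 1977). A result in a similar spirit is that linear codes which correct erasures also correct errors (Hązła et al., 2021). Mixing over a library of tests is Levin's device from algorithmic randomness (see Li and Vitányi, 2008). Lemma 2 is a concentration inequality of the kind introduced by Talagrand (1995).

## 3. Filtering Algorithm

Let $\mathcal Z$ be a measurable space with a $\sigma$-finite reference measure. All sets and functions below are measurable, and learners may be randomized.

An *intensity* is an integrable function $\lambda:\mathcal Z\to[0,\infty)$, with mass $|\lambda|=\int\lambda$. The Poisson sample $\Pi_\lambda$ consists of $\mathrm{Poisson}(|\lambda|)$ independent draws from $\lambda/|\lambda|$. A *configuration* is a finite multiset in $\mathcal Z$, and $+$ denotes union with multiplicity. The learner observes
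$$W=\Pi_\lambda+C .$$
The configuration $C$ may depend on $\lambda$ and on the learner. It is fixed before $\Pi_\lambda$ is drawn.

**Definition 1 (Exclusion exponent).** A *noise condition* is a nonempty family $\mathcal C$ of configurations closed under deleting points. Its exclusion exponent at intensity $\nu$ is
$$I_{\mathcal C}(\nu)=-\log\mathbb P(\Pi_\nu\in\mathcal C).$$
Let $d_{\mathcal C}(T)$ be the least number of deletions that put $T$ in $\mathcal C$, and let $\mathcal C^{+k}=\{T:d_{\mathcal C}(T)\le k\}$.

The exponent is nondecreasing in $\nu$ and lies in $[0,|\nu|]$.

**Definition 2 (Exponent of a configuration).** A *library* is a countable list of noise conditions $\mathcal C_j$ with weights $w_j>0$ and $\sum_jw_j\le1$. Put
$$I(C,\nu)=\sup_{j:\,C\in\mathcal C_j}\{I_{\mathcal C_j}(\nu)+\log w_j\},\qquad \sup\emptyset=-\infty.$$

Thus $I(C,\nu)$ is large when all subsets of $C$ share a listed property that $\Pi_\nu$ rarely has. A single known condition is a library with one entry of weight one.

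For two intensities write
$$\nu_{\lambda,\lambda'}=(\sqrt{\lambda'}-\sqrt\lambda)_+^2 .$$

**Algorithm 1 (Transferred statistic).** *Inputs:* $\lambda$, $\lambda'$, a positive function $g$ on configurations, and the data.

1. Restrict the data and all integrals to $\{\lambda'>\lambda\}$. With $u=\sqrt{\lambda'(z)}$ and $v=\sqrt{\lambda(z)}$, define
$$(J_zF)(T)=F(T)\,\frac{uF(T+z)+vF(T)}{vF(T+z)+uF(T)}.$$
2. Give each example an independent uniform time in $[0,1]$. Start from $F_0=g$.
3. At the time of an example $z$, replace $F$ by $J_zF$. Between examples, follow
$$\partial_t\log F_t(T)=\int\Big(\frac{F_t(T)}{(J_zF_t)(T)}-1\Big)\lambda(z)\,dz.\tag{1}$$
4. Output $\psi=F_1(\emptyset)$.

Each example moves the score part of the way from $F(T)$ to $F(T+z)$, as if it might be corrupted. The drift compensates for the clean examples.

Let $\psi_{\lambda,\lambda'}$ be the output for
$$g=\tfrac12+\tfrac12\sum_jw_j\,e^{I_{\mathcal C_j}(\nu_{\lambda,\lambda'})}\,\mathbf 1_{\mathcal C_j}.\tag{2}$$

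**Candidate selection procedure:** Given a finite set $\Lambda$ of intensities and numbers $r,\delta$, put $\tau=2r+\log(2/\delta^2)$. The *survivors* are
$$\widehat\Lambda=\{\lambda'\in\Lambda:\ \psi_{\lambda'',\lambda'}\le e^\tau\text{ for all }\lambda''\in\Lambda\}.$$

For classification, take $\mathcal Z=[0,1]^D\times\{0,1\}$ and measure distances between features in the sup norm. Write $\mathbf 1_{Q,y}$ for the indicator of $Q\times\{y\}$. Fix $L>0$ and $0<\alpha\le1$, and call $\varphi$ *Hölder* if $|\varphi(x)-\varphi(x')|\le L\|x-x'\|^\alpha$.

Put $\varepsilon=n^{-\alpha/(2\alpha+D)}$, and assume $\varepsilon\le1/16$. Let $h(\Delta)$ be the largest number $h=2^{-j}\le1$ with $Lh^\alpha\le\Delta/6$. Let $\mathcal Q$ consist of the dyadic cubes of side $h(\Delta)$ for some $\Delta\in[8\varepsilon,1/2]$.

For $Q\in\mathcal Q$ with side $h$ and center $x_Q$, let $\mathcal G_Q$ be a smallest sup-norm $\varepsilon$-net within the Hölder functions $Q\to[0,2]$. Put $r_Q=\max\{\log|\mathcal G_Q|,\ nh^D\varepsilon^2\}$.

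**Algorithm 2 (Filter).**

1. Add an artificial Poisson sample of constant intensity $n$ to the data.
2. For each $Q\in\mathcal Q$ and label $y$, compute the survivors among $\{n(1+\varphi)\mathbf 1_{Q,y}:\varphi\in\mathcal G_Q\}$, with parameters $r_Q$ and $\delta/(2|\mathcal Q|)$.
3. Let $U(Q,y)$ be the largest value of $\varphi(x_Q)+Lh^\alpha+\varepsilon$ among survivors, or $\infty$ if there are none.
4. At $x$, predict $\arg\max_y\min_{Q\ni x}U(Q,y)$. Keep a training example exactly when its label equals the prediction.

## 4. Theoretical Analysis

All proofs are in the Appendix. Call $g$ *decreasing* if $g(T+z)\le g(T)$ for all $T$ and $z$.

**Theorem 1 (Transfer inequality).** *Let $g$ be decreasing and bounded between two positive constants. For all intensities $\lambda,\lambda'$ and every configuration $C$, the output of Algorithm 1 satisfies*
$$\mathbb E\,\psi(\Pi_{\lambda'}+C)\le\mathbb E\,g(\Pi_{\nu_{\lambda,\lambda'}}),\qquad \mathbb E\,\frac1{\psi(\Pi_\lambda+C)}\le\frac1{g(C)}.$$

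**Remark 1.** The intensity $\nu=\nu_{\lambda,\lambda'}$ cannot be multiplied by any constant greater than one. Take $\lambda\le\lambda'$ and $C=\emptyset$. For any positive statistic, Cauchy–Schwarz bounds the product of the left sides below by the squared Hellinger affinity $e^{-|\nu|}$. The product of the right sides tends to $e^{-|\nu|}$ as $g\to\mathbf 1_{\{\emptyset\}}$.

**Corollary 1 (Two hypotheses).**

*(a) Let $\mathrm{err}$ be the infimum, over tests of $\lambda$ against $\lambda'$, of the sum of the two error probabilities, each maximized over $C\in\mathcal C$. Then*
$$e^{-I_{\mathcal C}((\lambda'-\lambda)_+)-I_{\mathcal C}((\lambda-\lambda')_+)}\ \le\ \mathrm{err}\ \le\ 2e^{-\frac12\max\{I_{\mathcal C}(\nu_{\lambda,\lambda'}),\,I_{\mathcal C}(\nu_{\lambda',\lambda})\}}.$$

*(b) Given a library and $\delta>0$, there is one test such that, for every $C$, the error is at most $\delta$ on $\Pi_{\lambda'}+C$ and at most $2\delta^{-1}e^{-I(C,\nu_{\lambda,\lambda'})}$ on $\Pi_\lambda+C$.*

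*(c) Conversely, let $\lambda\le\lambda'$ and take any test with error at most $\delta$ on $\Pi_{\lambda'}$. Say that it tolerates $C$ if its error on $\Pi_\lambda+S$ is at most $1/2$ for every $S\subseteq C$. The tolerated configurations, if there are any, form a noise condition with exponent at least $\log(1/(2\delta))$ at $\lambda'-\lambda$.*

No single $C$ defeats every learner, since a learner could have $C$ built in. Parts (b) and (c) give the appropriate statement for a particular configuration. It is tolerated when it has a listed property that excludes random samples, and every test that tolerates it exhibits a property of this kind.

We next pass to arbitrary models.

**Theorem 2 (Estimation).** *Let $\log|\Lambda|\le r$, and suppose the clean intensity $\lambda$ satisfies $\int(\lambda-\lambda^\circ)^2/\lambda^\circ\le r$ for some $\lambda^\circ\in\Lambda$. For every $C$, with probability at least $1-\delta$, the candidate $\lambda^\circ$ survives and every survivor $\lambda'$ satisfies*
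$$I(C,\nu_{\lambda^\circ,\lambda'})\le4r+4\log(2/\delta).$$
*If the library is a single condition $\mathcal C\ni C$, one can select $\hat\lambda$ from the data so that, on the same event, both $I_{\mathcal C}(\nu_{\lambda^\circ,\hat\lambda})$ and $I_{\mathcal C}(\nu_{\hat\lambda,\lambda^\circ})$ obey this bound.*

For $\mathcal C=\{\emptyset\}$ we have $I_{\mathcal C}(\nu)=|\nu|$, and this is the classical entropy bound on Hellinger error.

For classification we need one assumption.

**Assumption 1 (Smooth clean data).** The clean intensity is $nf$, where $f(\cdot,0)$ and $f(\cdot,1)$ are nonnegative and Hölder, and $\frac12\le f(x,0)+f(x,1)\le2$. Call this class $\mathcal F$.

Put $\eta(x)=f(x,1)/(f(x,0)+f(x,1))$, $\eta^*=\mathbf 1[\eta\ge\frac12]$ and $\mathcal X^\Delta=\{|\eta-\frac12|\ge\Delta\}$. The constant $K$, and the constants implicit in $\lesssim$, depend only on $\alpha,L,D$.

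**Theorem 3 (Upper and lower bounds for filtering).**

*(a) For every $f\in\mathcal F$ and every $C$, the following holds with probability at least $1-\delta$, simultaneously for all $\Delta\in[8\varepsilon,\frac12]$ and $x\in\mathcal X^\Delta$. Let $Q\ni x$ be the dyadic cube of side $h(\Delta)$, and let $y=1-\eta^*(x)$. If*
$$I\Big(C,\ \frac{n\Delta^2}{192}\mathbf 1_{Q,y}\Big)\ge K\Big((\Delta/\varepsilon)^{D/\alpha}+\log\frac n\delta\Big),\tag{3}$$
*then Algorithm 2 predicts $\eta^*(x)$. In particular, it keeps an example at $x$ exactly when that example has the Bayes label.*

*(b) Let $0<\Delta\le1/8$, let $y$ be a label, and let $Q\subseteq[0,1]^D$ be a cube with center $x$ and side at least $2(8\Delta/L)^{1/\alpha}$. For every noise condition $\mathcal C$ and every learner, there are $f\in\mathcal F$ with $x\in\mathcal X^\Delta$ and $C\in\mathcal C$ for which the learner errs at $x$ with probability at least*
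$$\tfrac12\exp\big(-I_{\mathcal C}(8n\Delta\mathbf 1_{Q,y})\big).$$
*If $C$ may range over $\mathcal C^{+k}$ for an integer $k\ge2I_{\mathcal C}(16n\Delta\mathbf 1_{Q,y})$, the bound can be replaced by $1/4$.*

At a fixed margin, the intensities in (a) and (b) differ by a constant factor. This gives the characterization.

**Theorem 4 (Learnable noise conditions).** *Let $\mathcal C_n$ be any noise conditions, and let $r_n\ge n^{D/(2\alpha+D)}$ be integers. The following are equivalent.*

1. *For every $\Delta>0$ and integer $a\ge1$, some learner predicts $\eta^*$ on all of $\mathcal X^\Delta$ with probability tending to one, uniformly over $f\in\mathcal F$ and $C\in\mathcal C_n^{+ar_n}$.*
2. *For every cube $Q$, label $y$ and $c>0$, we have $I_{\mathcal C_n}(cn\mathbf 1_{Q,y})/r_n\to\infty$.*
3. *For every cube $Q$, label $y$ and $c>0$, we have $d_{\mathcal C_n}(\Pi_{cn\mathbf 1_{Q,y}})/r_n\to\infty$ in probability.*

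*When they hold, Algorithm 2 achieves statement 1 without knowing $\Delta$ or $a$.*

For the smallest choice of $r_n$, the exceptional points are a fraction of order $\varepsilon^2$ of the sample. This is the square of the noiseless estimation rate.

**Remark 2.** Suppose only that no two corrupted examples lie at a distance between $s$ and $2s$, where $s$ is any fixed multiple of $n^{-1/D}$. Corruptions may then outnumber the clean data by an arbitrary factor throughout the domain. A random sample violates this condition, independently and with probability bounded below, in each of order $n$ disjoint cells. So statement 2 holds for every $r_n=o(n)$.

**Remark 3.** Unlike Bahri et al. (2020), we assume that the marginal density is smooth. Theorem 4 is false if it is merely bounded above and below. Let $E$ be a checkerboard with mesh tending to zero, and require the corrupted features to lie entirely in $E$ or entirely in $E^c$. Statement 2 holds for $r_n=o(n)$.

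Consider Poisson data whose intensities for labels $(1,0)$ are $n(\frac12,1)$ on $E$ and $n(1,\frac12)$ on $E^c$. They arise from $\eta\equiv\frac13$ with corruption of intensity $3n/4$ on $E^c\times\{1\}$. They also arise from $\eta\equiv\frac23$ with the same corruption intensity on $E\times\{0\}$.

**Remark 4.** The high-probability upper bounds also hold for exactly $n$ i.i.d. clean examples, after running the procedures with $\delta/(e\sqrt n)$ in place of $\delta$. This is because $\mathbb P(\mathrm{Poisson}(n)=n)\ge1/(e\sqrt n)$.

### 4.1 Minimum pairwise distance revisited

Let $\mathcal C_s=\{C:S_2(C)\ge s\}$, where repeated features count as distance zero. A member has at most $(1+h/s)^D$ points in a cube of side $h$. By the Poisson lower tail bound, (3) holds for this condition once
$$\Delta\gtrsim\big(\log(n/\delta)/n\big)^{\alpha/(2\alpha+D)}+(ns^D)^{-1/2}.$$
Under Assumption 1, this recovers the margin guarantee of Bahri et al. (2020).

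Their guarantee is empty when $ns^D\le1$, but the exponent can still be large. For $t\le n$, a cell of side between $s/2$ and $s$ receives two points at intensity $t$ with probability $\gtrsim(ts^D)^2$. Independence of the cells gives
$$I_{\mathcal C_s}(t\mathbf 1_{Q,y})\gtrsim t^2s^D\,\mathrm{Vol}(Q)\tag{4}$$
for cubes of side at least $s$. In this range a direct estimator removes the entropy term in (3) and attains the exact rate.

**Theorem 5 (Minimax rate under separation).** *Let $n^{-2}\le s^D\le n^{-1}$, let $x_0$ be the center of $[0,1]^D$, and put*
$$\sigma=(n^2s^D)^{-\alpha/(4\alpha+D)}.$$
*Consider the worst case over $C\in\mathcal C_s$ and $f\in\mathcal F$ with $x_0\in\mathcal X^\Delta$. If $\Delta\ge K\sigma$, some learner errs at $x_0$ with probability at most $1/10$. If $\Delta\le\sigma/K$, every learner errs with probability at least $1/4$.*

**Remark 5.** The upper bounds use intensity of order $n\Delta^2$, and the lower bounds use $n\Delta$. Neither can be improved in general.

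For a budget $|C|\le q$ with $q\ge\sqrt n$, counting distinguishes the constant intensities $n$ and $n(1+\Delta)$ once $n\Delta\gg q$. So the lower bound is attained.

For $\mathcal C_s$, inequality (8) below with $H=1$ shows that a shift of order $\Delta$ is undetectable when $\Delta^4n^2s^D$ is a small constant. By (4), the exponent is then large at every intensity $t\le n$ with $t\gg n\Delta^2$. So the upper bound is attained.

## 5. Conclusions and Open Questions

A configuration chosen independently of the clean data is dangerous to the extent that part of it can pass for a random sample. This gives bounds for every noise condition and a characterization at fixed margin.

Three questions remain. As the margin shrinks, what determines where a given condition falls between $n\Delta^2$ and $n\Delta$? For which conditions can Algorithm 1 be approximated efficiently? And what is the general criterion when the adversary can inspect or relabel the clean sample? Our proofs cover neither of these stronger adversaries.

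## Appendix

### A. Proof of Theorem 1

**Lemma 1.** *Let $u>v\ge0$, $\kappa=\frac{u-v}{u+v}$ and $R(\rho)=\frac{u\rho+v}{v\rho+u}$. For every $\rho>0$,*
$$R(\rho)\le1-\kappa+\kappa\rho,\qquad \frac1{R(\rho)}\le1-\kappa+\frac\kappa\rho,\tag{5}$$
$$u^2\big(R(\rho)-1\big)+v^2\Big(\frac1{R(\rho)}-1\Big)\le(u-v)^2(\rho-1).\tag{6}$$

*Proof.* We have
$$1-\kappa+\kappa\rho-R(\rho)=\frac{\kappa v(\rho-1)^2}{v\rho+u}\ge0 .$$
Together with $1/R(\rho)=R(1/\rho)$, this proves (5).

The left side of (6) equals $(uR-v)^2/R-(u-v)^2$. Since $(v\rho+u)(u\rho+v)=(u+v)^2\rho+uv(\rho-1)^2$,
$$\frac{(uR-v)^2}{R}=\frac{(u^2-v^2)^2\rho^2}{(v\rho+u)(u\rho+v)}\le(u-v)^2\rho.\qquad\square$$

Removing points from $C$ only increases $g(C)$, so we may assume $\lambda'>\lambda$ on all of $\mathcal Z$. Write $\nu=\nu_{\lambda,\lambda'}$. Then $(J_zF)(T)=F(T)R$, where $R$ is evaluated at $\rho=F(T+z)/F(T)$ with $u=\sqrt{\lambda'(z)}$ and $v=\sqrt{\lambda(z)}$.

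**The algorithm is well defined.** The integrand in (1) is $v^2(1/R-1)$. It vanishes if $v=0$. Otherwise $1/R\in[v/u,u/v]$, so its absolute value is at most $\lambda'(z)$. Its derivative in $\log\rho$ has absolute value
$$\frac{v^2(u^2-v^2)\rho}{(u\rho+v)^2}\le\frac{v(u^2-v^2)}{4u}\le\lambda'(z).$$
The right side of (1) is therefore a bounded Lipschitz function of $\log F$ on the Banach space of bounded measurable functions. Picard iteration gives a unique global solution, jointly measurable in the examples and their times.

By (5), $(J_zF)(T)$ lies between $F(T)$ and $F(T+z)$. Hence, for all data,
$$e^{-|\lambda'|}\inf g\le F_t\le e^{|\lambda'|}\sup g .$$

**Evolution of the means.** Condition on the times of the points of $C$, which are almost surely distinct. If the clean intensity is $\xi$, the timed clean examples form a Poisson process with intensity $\xi(z)\,dz\,dt$. The function $F_{t-}$ depends only on earlier examples.

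Between corrupted times, the compensation formula for Poisson processes shows that the following means are absolutely continuous. For almost every $t$,
$$\begin{aligned}
\partial_t\,\mathbb EF_t(T)&=\mathbb E\Big[F_t(T)\int\big\{(R-1)\xi+(1/R-1)\lambda\big\}\,dz\Big],\\
\partial_t\,\mathbb E\frac1{F_t(T)}&=\mathbb E\Big[\frac1{F_t(T)}\int(1/R-1)(\xi-\lambda)\,dz\Big].
\end{aligned}\tag{7}$$
The deterministic bounds on $F_t$ ensure integrability.

**The case $\xi=\lambda$.** Let $C_t$ consist of the corrupted points with time at most $t$. We claim that
$$\mathbb E\frac1{F_t(T)}\le\frac1{g(T+C_t)}\quad\text{for all }T.$$
This holds at time zero. Between corrupted times both sides are constant, by (7). At the time $t$ of a corrupted point $z$, (5) and the monotonicity of $g$ give
$$\mathbb E\frac1{F_t(T)}\le\frac{1-\kappa}{g(T+C_{t-})}+\frac{\kappa}{g(T+z+C_{t-})}\le\frac1{g(T+C_t)}.$$
Taking $t=1$ and $T=\emptyset$ proves the second inequality of the theorem.

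**The case $\xi=\lambda'$.** Put $m_t(T)=\mathbb EF_t(T)$ and $G_t(T)=\mathbb Eg(T+\Pi_{t\nu})$, and define
$$(\mathcal AF)(T)=\int\big(F(T+z)-F(T)\big)\nu(z)\,dz.$$
Each $G_t$ is decreasing, and differentiating its Poisson series gives $\partial_tG_t=\mathcal AG_t$. We claim that $m_t\le G_t$. This holds at time zero.

Between corrupted times, (6) and (7) give $\partial_tm_t\le\mathcal Am_t$. Suppose the claim holds at the start $t_0$ of such an interval. Then the bounded function $w_t=e^{|\nu|t}(m_t-G_t)$ satisfies
$$w_t(T)\le\int_{t_0}^t\!\int w_{t'}(T+z)\,\nu(z)\,dz\,dt'.$$
Iterating $j$ times gives $w_t\le(\sup|w|)\,|\nu|^j/j!$. Thus $w_t\le0$ throughout the interval.

At a corrupted point $z$, (5) gives
$$m_t(T)\le(1-\kappa)G_t(T)+\kappa G_t(T+z)\le G_t(T).$$
So the claim holds for all $t$. Taking $t=1$ and $T=\emptyset$ proves the first inequality. $\square$

### B. Proofs of Corollary 1 and Theorem 2

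The function (2) is decreasing and lies between $\frac12$ and $e^{|\nu|}$, where $\nu=\nu_{\lambda,\lambda'}$. It satisfies $\mathbb Eg(\Pi_\nu)\le1$ and $g(C)\ge\frac12e^{I(C,\nu)}$. By Theorem 1, for every $C$,
$$\mathbb E\,\psi_{\lambda,\lambda'}(\Pi_{\lambda'}+C)\le1,\qquad \mathbb E\,\psi_{\lambda,\lambda'}(\Pi_\lambda+C)^{-1}\le2e^{-I(C,\nu)}.\tag{$*$}$$

*Proof of Corollary 1.* (a) For the upper bound, let $p=\mathbb P(\Pi_{\nu_{\lambda,\lambda'}}\in\mathcal C)$ and apply Theorem 1 to $g=\mathbf 1_{\mathcal C}+\gamma$. Declare $\lambda$ when $\psi\ge\sqrt p$. By Markov's inequality, the errors are at most $(p+\gamma)/\sqrt p$ and $\sqrt p$. Let $\gamma\to0$. The same argument applies with $\lambda$ and $\lambda'$ exchanged.

For the lower bound, take independent Poisson samples $S,S_+,S_-$ with intensities $\min(\lambda,\lambda')$, $(\lambda'-\lambda)_+$ and $(\lambda-\lambda')_+$. Under $\lambda$, use $S+S_-$ as clean data and insert $S_+$ if it belongs to $\mathcal C$. Under $\lambda'$, use $S+S_+$ and insert $S_-$ if it belongs to $\mathcal C$. Otherwise insert nothing.

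In each case the insertion is independent of the clean data. The two data sets coincide whenever $S_+,S_-\in\mathcal C$. The sum of the average errors, and hence of the worst-case errors, is at least the probability of this event.

(b) Declare $\lambda$ when $\psi_{\lambda,\lambda'}\ge1/\delta$, and apply Markov's inequality to $(*)$.

(c) The tolerated family $\mathcal C$ is closed under deletion by definition. On $\Pi_\lambda+\Pi_{\lambda'-\lambda}$, the test declares $\lambda$ with probability at least $\frac12\mathbb P(\Pi_{\lambda'-\lambda}\in\mathcal C)$. These data have the law of $\Pi_{\lambda'}$, so that probability is at most $\delta$. $\square$

*Proof of Theorem 2.* Let $\mathcal E$ be the event that, for all $\lambda'\in\Lambda$,
$$\psi_{\lambda',\lambda^\circ}\le e^\tau\qquad\text{and}\qquad\psi_{\lambda^\circ,\lambda'}\ge\tfrac12e^{I(C,\nu_{\lambda^\circ,\lambda'})-\tau}.$$
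If the clean intensity were $\lambda^\circ$, then $(*)$ and a union bound would give $\mathbb P(\mathcal E^c)\le2e^{r-\tau}$.

The likelihood ratio of $\Pi_\lambda$ to $\Pi_{\lambda^\circ}$ has second moment $\exp\int(\lambda-\lambda^\circ)^2/\lambda^\circ\le e^r$. By Cauchy–Schwarz, under the true intensity,
$$\mathbb P(\mathcal E^c)\le(2e^{2r-\tau})^{1/2}=\delta .$$

On $\mathcal E$, the candidate $\lambda^\circ$ survives. Every survivor $\lambda'$ has $\psi_{\lambda^\circ,\lambda'}\le e^\tau$, so
$$I(C,\nu_{\lambda^\circ,\lambda'})\le2\tau+\log2\le4r+4\log(2/\delta).$$

For a known condition $\mathcal C$, select a survivor $\hat\lambda$ that also satisfies $\psi_{\hat\lambda,\lambda'}\ge\frac12e^{I_{\mathcal C}(\nu_{\hat\lambda,\lambda'})-\tau}$ for all $\lambda'\in\Lambda$. On $\mathcal E$ one exists, since $\lambda^\circ$ qualifies. Taking $\lambda'=\lambda^\circ$ and using $\psi_{\hat\lambda,\lambda^\circ}\le e^\tau$ gives the remaining bound. $\square$

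### C. Proofs of Theorems 3 and 4

The next lemma shows that the exponent is comparable to the number of deletions a random sample needs.

**Lemma 2.** *For every noise condition $\mathcal C$, intensity $\nu$ and integer $k\ge0$,*
$$I_{\mathcal C^{+k}}(\nu)\ge I_{\mathcal C}(\nu/2)-k\log2,\qquad \mathbb E\,2^{d_{\mathcal C}(\Pi_\nu)}\le e^{I_{\mathcal C}(2\nu)}.$$
*In particular, $\mathbb P(\Pi_\nu\in\mathcal C^{+k})\ge\frac12$ when $k\ge2I_{\mathcal C}(2\nu)$.*

*Proof.* Delete each point of $\Pi_\nu$ with probability $\frac12$, leaving a copy of $\Pi_{\nu/2}$. Given any configuration in $\mathcal C^{+k}$, the result lies in $\mathcal C$ with probability at least $2^{-k}$. This proves the first inequality.

For the second, put $G_t(T)=\mathbb P(T+\Pi_{2(1-t)\nu}\in\mathcal C)$. This is at least $e^{-2|\nu|}$ on $\mathcal C$ and zero elsewhere. Give the points of $\Pi_\nu$ uniform times and process them in order, starting from $T=\emptyset$. Add a point $z$ to $T$ if
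$$\rho=G_t(T+z)/G_t(T)\ge\tfrac12,$$
and discard it otherwise. The retained set $T_t$ always lies in $\mathcal C$.

Let $k_t$ count the discarded points, and put $M_t=2^{k_t}/G_t(T_t)$. Between points, $M_t$ has drift $-2M_t\int(1-\rho)\nu$. At a point it is multiplied by $\min(1/\rho,2)$. For $0\le\rho\le1$,
$$\min(1/\rho,2)-1\le2(1-\rho).$$
Also, $M_t\le e^{2|\nu|}2^{|\Pi_\nu|}$, which is integrable. The compensation formula therefore gives $\mathbb EM_1\le M_0=e^{I_{\mathcal C}(2\nu)}$. Finally, $M_1\ge2^{d_{\mathcal C}(\Pi_\nu)}$.

The last assertion follows from $\mathbb P(d_{\mathcal C}(\Pi_\nu)\ge k+1)\le2^{-k-1}e^{I_{\mathcal C}(2\nu)}$. $\square$

*Proof of Theorem 3(a).* We first bound the nets. Divide a cube of side $h$ into $O(1+h^D\varepsilon^{-D/\alpha})$ equal subcubes on which Hölder functions vary by at most $\varepsilon/4$. Round the values at their centers to multiples of $\varepsilon/4$. Along a path through adjacent subcubes, the first rounded value has $O(1/\varepsilon)$ possibilities and each later one has $O(1)$. Functions with the same rounded values are within $\varepsilon$ of each other.

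Since $n\varepsilon^2=\varepsilon^{-D/\alpha}$, it follows that cubes of side $h(\Delta)$ have
$$r_Q\lesssim(\Delta/\varepsilon)^{D/\alpha}+\log n .$$
Also, $|\mathcal Q|\lesssim\varepsilon^{-D/\alpha}\le n$.

The statistics for $(Q,y)$ use only data in $Q\times\{y\}$, where the augmented clean intensity is $n(1+f(\cdot,y))$. Choose $\varphi^\circ\in\mathcal G_Q$ within $\varepsilon$ of $f(\cdot,y)$. The integral in Theorem 2 is then at most $nh^D\varepsilon^2\le r_Q$. With probability at least $1-\delta$, the conclusions of that theorem hold for all $(Q,y)$. Work on this event. Since $\varphi^\circ$ survives,
$$U(Q,y)\ge f(x,y)\quad\text{for all }Q,\ y\text{ and }x\in Q.$$

Now take $\Delta,x,Q,y$ as in the statement, and suppose the algorithm predicts $y$ at $x$. Assumption 1 gives $f(x,\eta^*(x))\ge f(x,y)+\Delta$. Hence $U(Q,y)\ge f(x,y)+\Delta$, and some survivor $\varphi$ has
$$\varphi(x_Q)\ge f(x,y)+\Delta-Lh^\alpha-\varepsilon.$$
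Throughout $Q$ we then have
$$\varphi-\varphi^\circ\ge\Delta-3Lh^\alpha-2\varepsilon\ge\Delta/4 .$$
Both functions take values in $[0,2]$, so $(\sqrt{1+\varphi}-\sqrt{1+\varphi^\circ})^2\ge\Delta^2/192$ on $Q$. By Theorem 2 and monotonicity, the left side of (3) is at most $4r_Q+4\log(4|\mathcal Q|/\delta)$. This contradicts (3) for large $K$. $\square$

*Proof of Theorem 3(b).* Let $f_0(\cdot,y)=\frac12-\Delta$ and $f_0(\cdot,1-y)=\frac12+\Delta$. Obtain $f_1$ by adding to label $y$ the Hölder function
$$b(x')=\min\{8\Delta,\ L\,\mathrm{dist}(x',\mathbb R^D\setminus Q)^\alpha\}.$$
Both belong to $\mathcal F$, and $b(x)=8\Delta$. Their Bayes labels at $x$ are opposite, with margins $\Delta$ and $3\Delta/(1+8\Delta)\ge\Delta$.

A learner therefore yields a test between $nf_0$ and $nf_1$. Since $0\le n(f_1-f_0)\le8n\Delta\mathbf 1_{Q,y}$, Corollary 1(a) gives the first bound. Applying it to $\mathcal C^{+k}$ and using Lemma 2 gives the second. $\square$

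*Proof of Theorem 4.* Statements 2 and 3 are equivalent by Lemma 2, because $c$ ranges over all positive numbers.

Assume statement 2. Run Algorithm 2 with $\delta=1/n$ and the library $\mathcal C_n^{+k}$, $k\ge0$, with weights $2^{-k-1}$. For $C\in\mathcal C_n^{+ar_n}$, Lemma 2 gives
$$I(C,\nu)\ge I_{\mathcal C_n}(\nu/2)-(2ar_n+1)\log2 .$$
For fixed $\Delta\le1/2$, there are finitely many cubes of side $h(\Delta)$, and the right side of (3) is $O(r_n)$. Thus (3) eventually holds for all these cubes and both labels. This proves statement 1.

If statement 2 fails, there are $Q,y,c$ and an integer $a$ with $I_{\mathcal C_n}(cn\mathbf 1_{Q,y})\le ar_n$ for infinitely many $n$. Choose $\Delta\le\min(1/8,c/16)$ small enough for Theorem 3(b) to apply to $Q$. For those $n$, every learner has worst-case error at least $1/4$ against $\mathcal C_n^{+2ar_n}$. So statement 1 fails. $\square$

### D. Proof of Theorem 5

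**Upper bound.** Take a cube of side $h=\sigma^{1/\alpha}$ centered at $x_0$. The range of $s$ gives $s\le h\le1$. Divide it into $M$ half-open cells of side $\ell\in[s/2,s]$, and put $\mu=n\ell^D\le1$. Then $\mu^2M\asymp\sigma^{-4}$.

Fix a label $y$. Its count in cell $i$ is $N_i=P_i+c_i$. Here $c_i\in\{0,1\}$, and the $P_i$ are independent Poisson variables with means $m_i\le2\mu$ satisfying $|m_i-\mu f(x_0,y)|\le L\sigma\mu$.

Write bars for averages over cells, and let $A=\overline N$ and $B=\overline{N(N-1)}$. Since $c_i^2=c_i$,
$$\mathbb EA=\bar m+\bar c,\qquad(\mathbb EA)^2-\mathbb EB=\bar c^{\,2}-\overline{(m-\bar m)^2}-2\,\overline{(m-\bar m)c}.$$
We have $\mathrm{Var}\,A\le2\mu/M$. Also, $N_i(N_i-1)=P_i(P_i-1)+2c_iP_i$ and $\mathrm{Var}(P_i(P_i-1))=4m_i^3+2m_i^2$. Hence $\mathrm{Var}\,B\lesssim(\mu^2+\mu\bar c)/M$.

By Chebyshev's inequality, with probability at least $0.95$,
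$$|A-\mathbb EA|\lesssim\sigma^2\mu,\qquad|B-\mathbb EB|\lesssim\sigma^2\mu(\mu+\bar c).$$
On this event $A^2-B=\bar c^{\,2}+\zeta$, where $|\zeta|\lesssim\sigma^2\mu^2+\sigma\mu\bar c$. Considering $\bar c\le\sigma\mu$ and $\bar c>\sigma\mu$ separately,
$$\Big|\sqrt{(A^2-B)_+}-\bar c\Big|\le\min\{\sqrt{|\zeta|},\ |\zeta|/\bar c\}\lesssim\sigma\mu .$$
Therefore $\big(A-\sqrt{(A^2-B)_+}\big)/\mu$ is within $O(\sigma)$ of $f(x_0,y)$. Predict the label with the larger estimate. The true values differ by at least $\Delta$, which proves the upper bound.

**Lower bound.** We use two standard facts about a Poisson sample $W$ of intensity $\lambda$ (Last and Penrose, 2017, Chapters 18 and 20), both for square-integrable functions.

- *Poincaré inequality:* $\mathrm{Var}\,F(W)\le\int\mathbb E\big(F(W+z)-F(W)\big)^2\lambda(z)\,dz$.
- *Harris inequality:* an increasing and a decreasing function of $W$ have nonpositive covariance.

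Take $f_0,f_1$ from the proof of Theorem 3(b), on a cube $Q$ of side $H$ centered at $x_0$, and put $\lambda_i=nf_i$. Under $f_1$, insert nothing. Under $f_0$, insert an independent copy of $\Pi_{\lambda_1-\lambda_0}$ conditioned to lie in $\mathcal C_s$.

Let $\theta=1-\lambda_0/\lambda_1$. It vanishes outside $Q\times\{y\}$, is less than one, and is at most $22\Delta$. Let $T(W)$ retain each $w\in W$ independently with probability $\theta(w)$. By Poisson splitting, the data under $f_0$ have density
$$\Phi(W)=\frac{\mathbb P(T(W)\in\mathcal C_s\mid W)}{\mathbb P(\Pi_{\lambda_1-\lambda_0}\in\mathcal C_s)}$$
with respect to the law of $\Pi_{\lambda_1}$. This density is positive, bounded and decreasing.

Adding $z$ destroys separation only if both $z$ and some $w\in W$ within distance $s$ of it are retained. For fixed $W$, retaining $w$ can only make separation less likely, so
$$\mathbb P\big(T(W)\in\mathcal C_s,\ w\in T(W)\big)\le\theta(w)\,\mathbb P\big(T(W)\in\mathcal C_s\big).$$
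Let $N_z(W)$ count the points of $W$ within distance $s$ of $z$. A union bound gives
$$0\le\Phi(W)-\Phi(W+z)\le(22\Delta)^2N_z(W)\,\Phi(W)\,\mathbf 1_{Q,y}(z).$$

Under $\Pi_{\lambda_1}$, the Harris inequality and $ns^D\le1$ give $\mathbb E[\Phi N_z^2]\le\mathbb EN_z^2\lesssim ns^D$. Apply the Poincaré inequality to $\sqrt\Phi$, using $(\sqrt a-\sqrt b)^2\le(a-b)^2/a$. The total variation distance between the two data laws then satisfies
$$\mathrm{TV}^2\le1-(\mathbb E\sqrt\Phi)^2=\mathrm{Var}\sqrt\Phi\lesssim\Delta^4n^2s^DH^D.\tag{8}$$

Take $H=2(8\Delta/L)^{1/\alpha}$. The right side is $O\big((\Delta/\sigma)^{4+D/\alpha}\big)$. For $\Delta\le\sigma/K$ with $K$ large, we have $H\le1$, $\Delta\le1/8$ and $\mathrm{TV}\le1/2$. The Bayes labels at $x_0$ differ, so one of the two error probabilities is at least $1/4$. Averaging yields a fixed $C\in\mathcal C_s$ with the same bound. $\square$
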